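# Differentially Private Federated Learning From the First r Responders: Lower Bounds and a Resending Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DPNFL and AdDPNFL algorithms of Chen et al. keep the first $r$ of $n$ replies in each round and are analyzed as if these replies were an independent uniform sample. We study how far their guarantees extend when arrival order may depend on the noisy replies. For strongly convex losses under truncated concentrated differential privacy (tCDP), one equation in the clients' data sizes and privacy budgets, $r$, and the number of rounds $T$ defines a critical radius. Under mild conditions on the truncation, and provided this radius exceeds a constant times the influence of one record, every private protocol has error of its order, up to the trivial bound. This holds even when all local objectives coincide. Under one further truncation condition, a resending algorithm attains this radius up to explicit variance and heterogeneity terms. For equal clients and $r\le n/2$, the bounds give the minimax squared error up to universal constants and an additive one-record term. When $K=rT/n\ge1$, the optimal squared radius falls like $1/K$. For $r\le n/4$ and $n\ge8\log(2T)$, the error floor of DPNFL and AdDPNFL instead grows like $K$, until it reaches the trivial bound.**

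***Index Terms*—Federated learning, differential privacy, stragglers, lower bounds.**

## I. Introduction

A federated learning (FL) server can rarely wait for all its clients. Chen et al. [1] let it proceed after the first $r$ replies, model the responders as a uniform sample without replacement, and prove convergence and tCDP guarantees on non-iid data. Their unbiasedness lemma [1, Lemma 5] needs more than uniformity: it treats the responders as independent of their updates.

Privacy makes this independence important. A private update may be mostly noise, so a slight preference for some noise values can cancel its signal. The threat model of [1] already contains an eavesdropper who reads every message. We allow this party to influence delivery times, but not to alter or inject messages. The model also covers any accidental dependence of delay on content. In the usual regime $r\ll n$, most messages are withheld in every round, so defenses that need an honest majority do not apply.

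Our contributions are as follows.

1) We define a critical radius $a_*$ by equation (1), which allows every client its own data size and privacy parameters. If $a_*$ is at least $64$ times the influence of one record, it lower bounds the error of every private interactive protocol, up to a constant and the trivial bound (Theorem 1, under Assumptions 1 and 2).

2) We give an algorithm in which a late client resends its message and noise grows with each acceptance (Theorem 3, which also needs Assumption 3). For equal clients with $r\le n/2$, it is minimax optimal up to constants and a one-record term (Corollary 2). The rate shows when the truncation in tCDP helps.

3) For $r\le n/4$ and $n\ge8\log(2T)$, we show that no server optimizer can repair the client rule of DPNFL, even if the responder sets are exactly uniform and independent across rounds (Theorem 5).

Sections II and III give related work and preliminaries. Section IV proves the lower bounds. Sections V and VI analyze the algorithm, Section VII compares it with DPNFL, and Section VIII concludes.

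## II. Related Work

*Federated Learning With Stragglers:* Analyses of the first-$r$ rule usually take response times to be independent of the updates [1], [2], [3]. Alistarh et al. [4] study asynchronous SGD against an adversarial scheduler, without privacy.

*Privacy With Robustness:* Cheu et al. [5] show that corrupting a fraction $b$ of users adds error of order $b/\epsilon$ to noninteractive locally private mean estimation. Allouah et al. [6] give nearly tight bounds for private learning with a Byzantine minority. Their error floor does not decrease with the number of rounds. Sun et al. [7] compare selective dropout with manipulation for locally private histograms. Ma et al. [8] study mean estimation when missingness depends on the observed value. In our problem the protocol designs the observations, a majority may be withheld, and withheld clients can return.

*Origins of the Techniques:* The $1/\sqrt T$ influence of an aborting party is familiar from coin flipping [9]. Aspnes [10] proves lower bounds against an adversary who hides votes, and Aspnes and Waarts [11] use votes of growing weight, which resembles our noise schedule. Our light-tailed noise is a radial relative of the sinh-normal noise of [12]. The dimension lower bound combines fingerprinting [13] with the identical-copies reduction of [6]. The estimator uses Huber scores [14] and Lepski's method [15]. To our knowledge, the critical radius and the two bounds in terms of it are new.

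## III. Preliminaries

### A. Federated Learning

Client $i\in[n]$ holds a dataset $\mathcal B_i$ of $n_i$ records and has objective $f_i(w)=n_i^{-1}\sum_{\zeta\in\mathcal B_i}l(w,\zeta)$ on $\mathbb R^d$. The global objective is $f=\sum_ip_if_i$, with positive weights summing to one. The minimizers are $w_i^*$ and $w^*$. As in [1], the non-iid degree is
$$\Gamma_s=\sum_ip_i\big(f_i(w^*)-f_i(w_i^*)\big).$$
Throughout, $1\le r<n$, logarithms are natural, and $\lesssim$ and $\asymp$ hide universal constants.

### B. Differential Privacy

*Definition 1 (tCDP [12]):* A mechanism is $(\rho,\omega)$-tCDP if its output laws on datasets differing in one record satisfy $\mathrm D_\eta(P\|P')\le\rho\eta$ for all Rényi orders $\eta\in(1,\omega)$. We allow $\omega=\infty$ and then read formulas as limits.

*Lemma 1 (Group Privacy [12]):* For datasets differing in $k<\omega$ records, $\mathrm D_\eta(P\|P')\le k^2\rho\eta$ for $\eta\in(1,\omega/k)$. In particular, $\mathrm{KL}(P\|P')\le k^2\rho$.

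We write $P\wedge P'$ for the measure whose density is the minimum of the two densities. Its mass, $1-\mathrm{TV}(P,P')$, is the *overlap*.

### C. Threat Model

In each of $T$ rounds, the server broadcasts to all clients. Every client emits a message computed from its data, its independent private coins, and the broadcasts so far. A *scheduler* then chooses a set $\mathcal C_t$ of exactly $r$ clients. The server receives only these *accepted* messages, with their senders' names. After the last round it outputs $\hat w$.

The scheduler may depend on the protocol and the datasets, and it sees all broadcasts and emitted messages. It does not see private coins. Message spaces are standard Borel.

A protocol is *private* if, for each $i$, the view of any observer who chooses the broadcasts adaptively and reads client $i$'s messages is $(\rho_i,\omega_i)$-tCDP in $\mathcal B_i$.

## IV. Lower Bounds

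### A. Problem Formulation

*Assumption 1:* Each $l(\cdot,\zeta)$ is differentiable and $\lambda$-strongly convex. Moreover, $\|\nabla l(0,\zeta)\|\le G$ and $\|\nabla l(w,\zeta)-\nabla l(w,\zeta')\|\le2G$ for all $w,\zeta,\zeta'$.

These inequalities replace the global gradient bound of [1], which is incompatible with strong convexity on $\mathbb R^d$. They imply $\|w^*\|\le G/\lambda$. They also imply that replacing one record moves $w_i^*$ by at most $2u_i$, where
$$u_i=G/(\lambda n_i).$$

*Assumption 2:* For every $i$, $\omega_i\ge2$ and $A_i:=\omega_i\sqrt{\rho_i}\ge1$.

For $\rho_i\le1$, this holds whenever the conversion in [1, Lemma 2] allows $\delta\le1/e$.

Let $\mathcal R$ be the smallest value of $\sup\mathbb E\|\hat w-w^*\|^2$ that private protocols can approach, for the worst loss satisfying Assumption 1. The supremum is over schedulers and datasets with $\Gamma_s\le\Gamma$. All our lower bounds use the loss
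$$l(w,\zeta)=\tfrac\lambda2\|w\|^2-\langle\zeta,w\rangle,\qquad\|\zeta\|\le G.$$

*Definition 2 (Critical Radius):* For $a\ge0$, put
$$y_i=\frac{a\sqrt{\rho_i}}{u_i},\quad I_i=A_i^2\big(e^{y_i/A_i}-1\big)^2,\quad x_i=\sqrt{T(e^{I_i}-1)},\quad g_i=\frac1{(1+x_i)^2}.$$
Each $g_i$ decreases continuously and strictly from $1$ to $0$. The critical radius $a_*>0$ is the unique solution of
$$\sum_{i=1}^n\Big(1+\sqrt{T\big(e^{I_i(a)}-1\big)}\Big)^{-2}=r.\tag{1}$$
From now on $y_i,I_i,x_i,g_i$ denote their values at $a_*$, and $m_i=g_iT$.

Informally, $g_i$ is the fraction of rounds in which the scheduler can use client $i$ while hiding a shift of order $a_*$. Equation (1) says that these fractions fill the $r$ places.

*Lemma 2:* Under Assumption 2:

a) $y_i^2\le I_i\le x_i^2/T\le1/m_i$, and $e^{-I_i}/2\le m_i\le1/(e^{I_i}-1)$;

b) $x_i/(1+x_i)\le1-g_i\le2x_i/(1+x_i)$;

c) $y_i\ge\frac12\min\{1,x_i/\sqrt T\}$.

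*Proof:* Part a) uses $s\le e^s-1$ and $x_i^2\le(1+x_i)^2\le2+2x_i^2\le2Te^{I_i}$. Part b) follows from $1-g_i=x_i(2+x_i)/(1+x_i)^2$. For c), note that $y_i=A_i\log(1+\sqrt{I_i}/A_i)\ge\log(1+\sqrt{I_i})$ and $I_i=\log(1+x_i^2/T)$. Apply $\log(1+s)\ge(\log2)\min\{1,s\}$ twice, and use $(\log2)^{3/2}>1/2$. ∎

### B. Information Available to the Scheduler

Call a scheduler *probing* if it reads messages one at a time, makes no use of unread messages, and accepts only messages it has read. Fix two possible datasets of client $i$. When a message of that client is read, let $P$ and $P'$ be its laws under these datasets, for the current broadcast sequence, conditional on the client's previously read messages.

*Lemma 3:* Under the first dataset, $P$ is also the conditional law of the message given the entire probing history. If the datasets differ in $k<\omega_i$ records, then under the first dataset
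$$\mathbb E\sum_{\text{reads of }i}\mathrm{KL}(P\|P')\le k^2\rho_i.$$

*Proof:* Private coins are independent, and the history depends on client $i$'s coins only through its read messages. This gives the first claim. Now fix the scheduler and all other datasets. The server, the scheduler, and the other clients together form an observer of client $i$. By the chain rule, the displayed expectation is the KL divergence between the two laws of this observer's coins and read messages. Apply Lemma 1. ∎

For shifts beyond the truncation we need a different bound.

*Lemma 4:* Let $\omega\ge2$ and $A=\omega\sqrt\rho\ge1$. The output laws of a $(\rho,\omega)$-tCDP mechanism on datasets differing in $k$ records have overlap at least
$$\exp\!\big(-[1+2A(e^{k/\omega}-1)]^2\big).$$

*Proof:* Suppose an event has probability at least $e^{-s^2}$ on one dataset. By the Rényi bound of order $1+\beta$, its negative log probability on a neighboring dataset is at most $s^2+\rho+\beta\rho+s^2/\beta$. Letting $\beta$ increase to $\min\{s/\sqrt\rho,\omega-1\}$ bounds this by
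$$(s+\sqrt\rho)^2+\frac{s^2}{\omega-1}\le\big(s+\sqrt\rho+s/\omega\big)^2.$$
Each replacement therefore multiplies $s+A$ by at most $1+1/\omega$. Starting at $s=1$, after $k$ replacements we have $s\le1+2A(e^{k/\omega}-1)$.

The overlap equals $P(E^c)+P'(E)$ for some event $E$. If $P(E)<1/2$, the claim is immediate. Otherwise apply the preceding bound to $E$. ∎

### C. Main Lower Bound

*Theorem 1:* Under Assumptions 1 and 2, if $a_*\ge64\max_iu_i$, then
$$\mathcal R\ge\tfrac12\min\{a_*/64,\;G/\lambda\}^2.$$
This holds for all weights and dimensions, already with $\Gamma=0$.

*Proof:* Let $a=\min\{a_*/64,G/\lambda\}$ and $k_i=\lceil a/u_i\rceil$. Since $a\ge u_i$, we have $k_i\le\min\{n_i,a_*/(32u_i)\}$. In instance $\pm$, client $i$ has $k_i$ records equal to $\pm(\lambda an_i/k_i)e_1$, and its other records are zero. In each instance all local objectives coincide, and $w^*=\pm ae_1$.

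*Step 1: The probe.* Let $P^\pm$ be the two conditional laws of a message about to be read. In instance $\pm$, the scheduler lets the message *pass* with probability $d(P^+\wedge P^-)/dP^\pm$, evaluated at that message. Otherwise it *rejects* the client permanently. The outcome is a passed message or a rejection symbol $\bot$. In both instances its law is
$$P^+\wedge P^-+\mathrm{TV}(P^+,P^-)\,\delta_\bot .$$

*Step 2: The schedule.* Let $Q=\{i:g_i\ge1/16\}$ and $U=[n]\setminus Q$. Give client $i$ the quota $\ell_i=T$ if $i\in Q$, and $\ell_i=\lceil16m_i\rceil\le T$ otherwise. A client is *available* until it is rejected or has passed $\ell_i$ times.

In each round, probe the available clients in a fixed order, with $Q$ first, until $r$ pass. Accept those $r$ messages. If the list runs out, declare *failure* and schedule arbitrarily from then on.

Until failure, the history of outcomes has the same law in both instances. We will show that failure has probability at most $1/2$. The two laws of $\hat w$ then overlap by at least $1/2$. Since $\|w-ae_1\|^2+\|w+ae_1\|^2\ge2a^2$, one of the two risks is at least $a^2/2$.

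*Step 3: Individual clients.* If $I_i\le16$, Lemma 2a gives $k_i^2\rho_i\le I_i/32^2<1$, so $k_i<\omega_i$. Pinsker's inequality, Cauchy–Schwarz, and Lemma 3 give
$$\Pr[i\text{ rejected}]=\mathbb E\sum_{\text{probes of }i}\mathrm{TV}(P^+,P^-)\le\tfrac1{32}\sqrt{\ell_iI_i/2}.\tag{2}$$
We distinguish three classes.

- If $i\in Q$, then $x_i\le3$ and $I_i\le9$. By Lemma 2, (2) is at most $x_i/32\le(1-g_i)/8$.
- If $i\in U_1:=\{i\in U:I_i\le16\}$, then $\ell_iI_i\le16m_iI_i+I_i\le32$. So (2) is at most $1/8$.
- If $i\in U_2:=U\setminus U_1$, then $m_i\le2e^{-I_i}$ and $\ell_i=1$. Nothing of this client has been read before its only probe, so Lemma 4 applies conditionally on the history. By convexity, $A_i(e^{k_i/\omega_i}-1)\le\sqrt{I_i}/32$. The conditional pass probability is thus at least $e^{-I_i/4}\ge16m_i$.

*Step 4: Failure.* Put $S_U=\sum_{i\in U}g_i$ and $S_Q=\sum_{i\in Q}(1-g_i)$. Equation (1) reads $r-|Q|=S_U-S_Q$. Let $F$ count the rejected clients of $Q$. By Markov's inequality, $\Pr[F>S_Q]\le1/8$.

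Let $\mathcal E$ be the event that failure occurs and $F\le S_Q$. On $\mathcal E$, at most $r-|Q|+F\le S_U$ clients of $U$ pass in any round. Failure also forces $r-|Q|+F\ge1$, so we may assume $S_U\ge1$.

On $\mathcal E$, every unrejected client of $U$ has either exhausted its quota or passed in the failing round. The quotas of each kind sum to at most $TS_U$. Thus the unrejected clients of $U$ have total quota at most $2TS_U$.

If $\sum_{U_1}g_i\ge S_U/2$, then $U_1$ has total quota at least $8TS_U$. On $\mathcal E$, at least three quarters of it belongs to rejected clients. Markov's inequality gives $\Pr[\mathcal E]\le1/6$.

Otherwise $\sum_{U_2}m_i\ge TS_U/2$. The product of $e^{8m_i}2^{-\mathbf 1\{i\text{ passes}\}}$ over the probed clients of $U_2$ is a nonnegative supermartingale starting at $1$. On $\mathcal E$, all of $U_2$ has been probed and at most $TS_U$ of these clients have passed. The product is then at least $(e^4/2)^{TS_U}>6$, so again $\Pr[\mathcal E]\le1/6$.

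Failure therefore has probability at most $1/8+1/6<1/2$. ∎

We call the clients *equal* if $p_i=1/n$, $n_i=N$, and $(\rho_i,\omega_i)=(\rho,\omega)$. In that case write $u=G/(\lambda N)$. Standard arguments give two more lower bounds.

*Theorem 2:* For equal clients under Assumption 1:

a) $\mathcal R\ge k^2u^2/12$ for every positive integer $k\le N$ with $k^2<d/(18r\rho)$;

b) if $r\le n/2$, then $\mathcal R\ge\min\{G^2/(4\lambda^2),\,n\Gamma/(r\lambda)\}$.

*Proof:* The scheduler always accepts clients $1,\dots,r$.

a) Give all clients the same dataset. By the chain rule and Lemma 3, the laws of $\hat w$ for two neighboring common datasets have KL divergence at most $r\rho$.

Draw $b$ uniformly from $[-1,1]^d$. Given $b$, draw $z_1,\dots,z_k\in\{\pm1\}^d$ with independent entries and mean $b$. Use the records $Gz_j/\sqrt d$, padded with zeros. Then $w^*=ku\bar z/\sqrt d$. Let $H$ be the projection of $\sqrt d\,\hat w/(ku)$ onto $[-1,1]^d$.

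Suppose that $\mathbb E\|H-\bar z\|^2\le d/12$. For each coordinate $c$,
$$\mathbb E\Big[H_c\sum_j(z_{jc}-b_c)\,\Big|\,b\Big]=(1-b_c^2)\,\partial_{b_c}\mathbb E[H_c\mid b].$$
Integration by parts and Cauchy–Schwarz give
$$\sum_j\mathbb E\langle H,z_j-b\rangle=2\,\mathbb E\langle H,b\rangle\ge2(d/3-d/6)=d/3.$$

Let $H'$ be computed with $z_j$ resampled given $b$. The laws of $(b,z_j,H)$ and $(b,z_j,H')$ have KL divergence at most $r\rho$. By Hoeffding's lemma, $\langle H',z_j-b\rangle$ is centered sub-Gaussian with variance proxy $d$. The Donsker–Varadhan inequality gives $\mathbb E\langle H,z_j-b\rangle\le\sqrt{2dr\rho}$. Hence $k^2\ge d/(18r\rho)$, a contradiction.

b) Give the accepted clients zero records. Give all other clients records equal to $he_1$ in one instance and $-he_1$ in the other. The server's views coincide, $w^*=\pm(1-r/n)he_1/\lambda$, and $\Gamma_s=h^2r(n-r)/(2\lambda n^2)$. Take the largest $h\le G$ with $\Gamma_s\le\Gamma$. ∎

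## V. Resending Algorithm

### A. Proposed Algorithm

*Assumption 3:* Each client satisfies $y_i\le A_i$ or $d\le A_i^2$.

This always holds when $\omega_i=\infty$. The algorithm has three ingredients.

*Resending:* A client draws fresh noise only after its previous message has been accepted. At most one generated message per client is therefore missing at the end.

*Growing Noise:* Put $\sigma_i=5u_i/\sqrt{\rho_i}$ and $\tilde m_i=\max\{1,m_i\}$. The $j$th distinct message of client $i$ is
$$Y_{ij}=w_i^*+\sigma_{ij}Z_{ij},\qquad\sigma_{ij}=\sigma_i\min\Big\{\sqrt T,\ \frac{\tilde m_i+j}{\sqrt{\tilde m_i}}\Big\}.$$
The $Z_{ij}$ are independent. They are standard Gaussian if $y_i\le A_i$. Otherwise they have density proportional to $e^{-\Phi_i}$, where
$$\Phi_i(z)=A_i^2\big(\cosh(\|z\|/A_i)-1\big).$$

*Weighted Scores:* Let $W_{ij}=(1-g_i)(T-j+1)/T$. Let $\psi^a_{ij}$ clip a real number to $[-a-2\sigma_{ij},\,a+2\sigma_{ij}]$. Fix a symmetric $1/2$-net $\mathcal N$ of the unit sphere with at most $2\cdot5^d$ points. Define
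$$\Psi_a(v,t)=\sum_{(i,j)\text{ accepted}}W_{ij}\,\psi^a_{ij}\big(\langle v,Y_{ij}\rangle-t\big),$$
$$\mathcal F_a=\{w:\Psi_a(v,\langle v,w\rangle+a)<0\text{ for all }v\in\mathcal N\}.$$

**Algorithm 1: Resending.**

1. Each client computes $w_i^*$ and generates $Y_{i1}$.
2. In every round, each client emits its current message. The next broadcast announces the accepted set. Only accepted clients generate their next message.
3. On the grid $\{2^sa_*:s=0,1,\dots\}$, the server finds the smallest $a$ for which $\bigcap_{a'\ge a}\mathcal F_{a'}$ is nonempty. It outputs a point of this intersection.

The last step is well defined because $0\in\mathcal F_a$ for all large $a$.

### B. Convergence Analysis

Put
$$V=\sum_ig_i(1-g_i),\qquad\varsigma=\max_i(1-g_i)\sigma_i,\qquad\chi=\max_i\frac{1-g_i}{p_i}.$$

*Lemma 5:* Under Assumption 3:

a) Every $c$-Lipschitz function $F$ of finitely many $Z_{ij}$ satisfies $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2c^2/2}$ for all real $s$.

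b) For a unit vector $v$, the variable $z=\langle v,Z_{ij}\rangle$ is symmetric, $\mathbb Ez^2\le1$, and $\mathbb E(z-4y_i)_+\le e^{-I_i}$.

*Proof:* With $s=\|z\|/A_i$, the eigenvalues of $\nabla^2\Phi_i(z)$ are $\cosh s$ and $(\sinh s)/s$. Both lie in $[1,\cosh s]$. Hence all the noise laws and their products are $1$-strongly log-concave. Part a) is the concentration inequality for such laws [16], and it implies the variance bound.

By Cauchy–Schwarz, it remains to show that $\Pr[z>4y_i]\le e^{-2I_i}$. If $y_i\le A_i$, then $I_i\le3y_i^2$, and a) suffices.

Otherwise, convexity gives $\Phi_i((1-s)z)\le(1-s)\Phi_i(z)$. A change of variables then yields
$$\mathbb Ee^{s\Phi_i(Z_{ij})}\le(1-s)^{-d}\le e^{2sd},\qquad0\le s\le\tfrac12.\tag{3}$$
Put $q=e^{y_i/A_i}>e$. Markov's inequality, (3) with $s=1/2$, and $d\le A_i^2$ give
$$\Pr[\|Z_{ij}\|>4y_i]\le e^{-A_i^2(q^4/4-3/2)}\le e^{-2A_i^2(q-1)^2}=e^{-2I_i}.\qquad∎$$

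The next lemma bounds the scale of a withheld message.

*Lemma 6:* Let $0\le k<T$ be an integer. If $m_i\ge1/4$ or $k\ge1$, then
$$(1-g_i)\sigma_{i,k+1}\le160\,a_*\big(m_i+(1-g_i)k\big).$$

*Proof:* Since $\sigma_i=5a_*/y_i$, Lemma 2b and 2c give $(1-g_i)\sigma_i\le20a_*\sqrt{\tilde m_i}$. The left side is therefore at most $20a_*\min\{T,\tilde m_i+k+1\}$. If $g_i\ge1/2$, use $T\le2m_i$. Otherwise $k\le2(1-g_i)k$. In that case use $\tilde m_i+1\le8m_i$ when $m_i\ge1/4$, and $k+2\le3k$ when $m_i<1/4$. ∎

*Theorem 3:* Under Assumptions 1–3, against every scheduler, Algorithm 1 satisfies
$$\mathbb E\|\hat w-w^*\|^2\lesssim a_*^2+\frac{rd\,\varsigma^2}{V^2}+\frac{\chi\Gamma_s}{\lambda V}.$$

*Proof:* Put $D^2=\sum_ip_i\|w_i^*-w^*\|^2$. Strong convexity gives $D^2\le2\Gamma_s/\lambda$.

Let $K_i$ be the number of accepted messages of client $i$, and let $\kappa_i=K_i/T$. Both the $\kappa_i$ and the $g_i$ sum to $r$. Hence, for every schedule,
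$$M:=\sum_i(1-g_i)\kappa_i=\sum_ig_i(1-\kappa_i).\tag{4}$$
The first sum will measure the accepted signal, and the second will control what was withheld. Adding them gives $2M\ge\sum_i\min\{g_i,1-g_i\}\ge V$. Also, the accepted weights $W_{ij}$ sum to at least $TM/2$.

Fix $v\in\mathcal N$ and $a\ge160a_*$. Write $z_{ij}=\langle v,Z_{ij}\rangle$ and $\xi_{ij}=\psi^a_{ij}(\sigma_{ij}z_{ij}-a)$. Clipping is $1$-Lipschitz, and Cauchy–Schwarz gives $\sum_i(1-g_i)K_i\|w_i^*-w^*\|\le TD\sqrt{\chi M}$. Therefore
$$\Psi_a(v,\langle v,w^*\rangle+a)\le TMD\sqrt{2\chi/V}+\sum_{\text{accepted}}W_{ij}\xi_{ij}.\tag{5}$$
Call $(i,j)$ *exceptional* if $j=1$ and $m_i<1/4$, and *regular* otherwise.

*Step 1: Exceptional messages.* Here $x_i\ge\sqrt T$, so $y_i\ge1/2$ and $\sigma_{i1}\le2\sigma_i\le20a_*$. Put $E_i=(\sigma_{i1}z_{i1}-40a_*)_+$. Then $\xi_{i1}\le-3a/4+E_i$. By Lemmas 5b and 2a,
$$\mathbb EE_i\le2\sigma_i\,\mathbb E(z_{i1}-4y_i)_+\le40a_*m_i.$$
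Let $\Xi$ be the largest sum of $(1-g_i)E_i$ over at most $rT$ exceptional messages. Its mean is at most $40a_*TV$, and it is $2\varsigma\sqrt{rT}$-Lipschitz in the noise. By Lemma 5a,
$$\Xi\le40a_*TV+aTV/32\tag{6}$$
except with probability at most $\pi_a:=\exp\big(-a^2V^2/(10240\,r\varsigma^2)\big)$.

*Step 2: Generated regular messages.* Let $\mu_{ij}$ be the mean of $\xi_{ij}$ under fresh noise. The function $s\mapsto\mathbb E\psi_{ij}^a(\sigma_{ij}z_{ij}-s)$ vanishes at $0$. On $[0,a]$ its derivative is at most $-\Pr[|z_{ij}|\le2]\le-3/4$. Hence $\mu_{ij}\le-3a/4$. Also $\mu_{ij}\le-a+\sigma_{ij}$, so that
$$\mu_{ij}-\xi_{ij}\le3\sigma_{ij}.\tag{7}$$

List the regular messages in order of generation, whether or not they are later accepted. There are at most $5rT$ of them: at most $4rT$ clients have $m_i\ge1/4$, and each further message follows an acceptance.

The index of the next generated message is determined before its noise is drawn. So the terms $W_{ij}(\xi_{ij}-\mu_{ij})$ are martingale differences, conditionally sub-Gaussian with variance proxy $T\varsigma^2$. Except with probability $\pi_a$,
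$$\sum_{\text{generated regular}}W_{ij}(\xi_{ij}-\mu_{ij})\le aTV/32.\tag{8}$$

*Step 3: Withheld regular messages.* A withheld message has index $K_i+1$ and weight $(1-g_i)(1-\kappa_i)$. By (7), Lemma 6, and (4), removing these messages from the sum in (8) increases it by at most
$$480\,a_*T\sum_i\big[g_i(1-\kappa_i)+(1-g_i)\kappa_i\big]=960\,a_*TM.$$

Combine this with (5), (6), (8), and $V\le2M$. With probability at least $1-2\pi_a$,
$$\Psi_a(v,\langle v,w^*\rangle+a)\le TM\big(D\sqrt{2\chi/V}+1040a_*-a/4\big).$$
Let $\bar a=C\big(a_*+D\sqrt{\chi/V}+\varsigma\sqrt{rd}/V\big)$ for a large universal constant $C$. A union bound over $\mathcal N$ gives
$$\Pr[w^*\notin\mathcal F_a]\le e^{-(a/\bar a)^2}\qquad\text{for }a\ge\bar a.$$

*Step 4: The output.* The score is nonincreasing in $t$, and $\Psi_a(-v,-t)=-\Psi_a(v,t)$. Thus any $w,w'\in\mathcal F_a$ satisfy $\langle v,w'-w\rangle\le2a$ for all $v\in\mathcal N$. It follows that $\mathcal F_a$ has diameter at most $4a$.

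Let $\hat a\ge\bar a$ be the first grid point from which onward all the sets $\mathcal F_a$ contain $w^*$. The output lies in $\mathcal F_{\hat a}$, so $\|\hat w-w^*\|\le4\hat a$. Finally,
$$\mathbb E\hat a^2\le4\bar a^2+\sum_{\text{grid }a\ge\bar a}4a^2e^{-(a/\bar a)^2}\lesssim\bar a^2.\qquad∎$$

Section VI shows that the algorithm is private. Since outputting $0$ has squared error at most $G^2/\lambda^2$, we obtain matching bounds.

*Corollary 1 (Unequal Clients):* Under Assumptions 1–3, suppose $a_*\ge64\max_iu_i$ and $rd\varsigma^2/V^2+\chi\Gamma/(\lambda V)\le a_*^2$. Then $\mathcal R\asymp\min\{a_*,G/\lambda\}^2$.

For $\Gamma=0$, the second condition holds once every client is replicated sufficiently many times and $r$ is scaled accordingly. Replicating $J$ times leaves $a_*$ unchanged and divides the variance term by $J$.

*Corollary 2 (Equal Clients):* Let
$$\varphi^2=\log\Big(1+\frac{(\sqrt n-\sqrt r)^2}{rT}\Big).$$
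Suppose that Assumptions 1 and 2 hold, that $\min\{d,\varphi^2\}\le\rho\omega^2$, and that $r\le n/2$ or $\Gamma=0$. Then
$$\mathcal R+u^2\asymp\min\left\{\frac{G^2}{\lambda^2},\ \frac{n\Gamma}{r\lambda}+u^2\Big[1+\frac d{r\rho}+\omega^2\log^2\Big(1+\frac{\varphi}{\omega\sqrt\rho}\Big)\Big]\right\}.$$

*Proof:* Equation (1) gives $g_i=r/n$, $I_i=\varphi^2$, and $a_*=u\omega\log(1+\varphi/(\omega\sqrt\rho))$. Assumption 3 holds because $y_i\le\varphi$. Moreover, $\varsigma/V=5u/(r\sqrt\rho)$ and $\chi/V=n/r$. Combine Theorems 1–3. The term $u^2$ covers the cases where $a_*<64u$ or Theorem 2a admits no $k$. ∎

*Remark 1:* For equal clients with $r\le n/2$, we have $\varphi^2\asymp\log(1+1/K)$, where $K=rT/n$. There are three regimes.

- For $K\ge1$, $a_*^2\asymp u^2/(\rho K)$.
- For $K<1$ with $\varphi^2\le\rho\omega^2$, $a_*^2\asymp u^2\log(1+1/K)/\rho$.
- For fixed $\rho$ and finite $\omega$, $a_*\asymp u\omega\log\log(1/K)$ as $K\to0$. This is attained when $d\le\rho\omega^2$.

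Thus truncation improves the optimal rate by more than a constant only if $\varphi^2$ is much larger than $\rho\omega^2$.

*Remark 2:* Lemma 2 gives $a_*^2\le(rT)^{-1}\sum_iu_i^2/\rho_i$. This is tight within a factor $16$ when all $x_i\in[1,\sqrt T]$. In that range, with a common budget, the floor is set by the average of $1/n_i^2$, which gives small clients the most weight.

*Corollary 3 (Non-Convex Case):* Consider equal clients with $\omega=\infty$. Replace Assumption 1 by its gradient-difference bound alone. Suppose $f$ is $L$-smooth, $f\ge f^*$, and $\sum_ip_i\|\nabla f_i-\nabla f\|^2\le\Gamma_n^2$ everywhere. For every integer $1\le S\le T$, some private protocol achieves
$$\mathbb E\|\nabla f(\hat w)\|^2\lesssim\frac{L(f(w_0)-f^*)}S+\frac nr\Gamma_n^2+\frac{G^2}{N^2\rho}\Big(\frac{Sd}r+\frac{S^2(\sqrt n-\sqrt r)^2}{rT}\Big).$$

*Proof:* The bound proved in Theorem 3 in terms of $D$ holds for arbitrary local vectors and any target. Apply it to $\nabla f_i(w_s)$ and $\nabla f(w_s)$, with $u=G/N$, budget $\rho/S$, and $\lfloor T/S\rfloor$ rounds. For the resulting estimate $\hat g_s$, the step $w_{s+1}=w_s-\hat g_s/L$ satisfies
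$$\|\nabla f(w_s)\|^2\le2L\big(f(w_s)-f(w_{s+1})\big)+\|\hat g_s-\nabla f(w_s)\|^2.$$
Average over $S$ such phases and output a uniformly chosen $w_s$. Privacy follows from Theorem 4 and adaptive composition. ∎

We do not claim that this non-convex bound is optimal.

## VI. Privacy Analysis

*Lemma 7:* Under Assumption 3, if $\eta>1$ and $\eta\|h\|\le A_i/2$, then $\mathrm D_\eta(Z_{ij}+h\,\|\,Z_{ij})\le3\eta\|h\|^2$.

*Proof:* For Gaussian noise the divergence is $\eta\|h\|^2/2$. In the other case, drop the subscripts and change variables to obtain
$$e^{(\eta-1)\mathrm D_\eta}=\mathbb E\exp\big[\Phi(Z)-\eta\Phi(Z+(\eta-1)h)+(\eta-1)\Phi(Z+\eta h)\big].$$
Expand around $Z+(\eta-1)h$. The constant and linear terms cancel. On the segment from $Z$ to $Z+\eta h$, the Hessian has norm at most $e^{1/2}\cosh(\|Z\|/A)\le2(1+\Phi(Z)/A^2)$.

The exponent is thus at most $t(1+\Phi(Z)/A^2)$, where $t=\eta(\eta-1)\|h\|^2\le A^2/4$. By (3), $(\eta-1)\mathrm D_\eta\le t+2td/A^2\le3t$. ∎

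*Theorem 4:* Under Assumptions 1–3, Algorithm 1 is private, even against an observer who reads every late message.

*Proof:* Any observer's view is a post-processing of $(Y_{i1},\dots,Y_{iT})$. Replacing one record shifts the normalized message $j$ by some $h_j$ with $\|h_j\|\le2u_i/\sigma_{ij}$. Since $\sigma_{ij}\ge\sigma_i$, Lemma 7 applies for every $\eta<\omega_i$. Also,
$$\sum_{j=1}^T\frac{\sigma_i^2}{\sigma_{ij}^2}\le1+\sum_{j\ge1}\frac{\tilde m_i}{(\tilde m_i+j)^2}\le2.$$
The total divergence is at most $24\eta u_i^2/\sigma_i^2\le\rho_i\eta$. Only the sensitivity bound $2u_i$ on the local vector was used. ∎

## VII. Comparison With DPNFL

In DPNFL and AdDPNFL, each client starts from the broadcast model and takes $\tau$ SGD steps with $\mathcal N(0,\sigma^2\mathbf I_d)$ gradient noise. Late updates are discarded.

*Theorem 5:* Let $r\le n/4$ and $n\ge8\log(2T)$. Consider this client rule with any batch size, any common positive step size in each round, and any server rule. There are an instance whose records are all identical and a scheduler whose sets $\mathcal C_1,\dots,\mathcal C_T$ are independent and uniform, such that
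$$\mathbb E\|\hat w-w^*\|^2\ge\frac1{2\lambda^2}\min\Big\{G^2,\frac{4\sigma^2}{9\tau}\Big\}.$$

*Proof:* In instance $\pm$, let every record equal $\pm he_1$, where $h=\min\{G,2\sigma/(3\sqrt\tau)\}$. With step size $\alpha_l$, a client's update is
$$\sum_{s=0}^{\tau-1}\alpha_l(1-\alpha_l\lambda)^{\tau-1-s}\big(\pm he_1-\lambda w_t-\gamma_s\big),\qquad\gamma_s\sim\mathcal N(0,\sigma^2\mathbf I_d).$$
By Cauchy–Schwarz, the two means are at most $2h\sqrt\tau/\sigma\le4/3$ standard deviations apart. The overlap is therefore at least $\Pr[|\mathcal N(0,1)|>2/3]>1/2$.

In every round, apply the pass test of Theorem 1 to all $n$ updates, with no permanent rejections. Accept a uniform $r$-subset of those that pass. If fewer than $r$ pass, declare failure and accept a uniform $r$-subset of $[n]$.

Given the past, the pass indicators are iid, so $\mathcal C_t$ is uniform. By Hoeffding's inequality, failure ever occurs with probability at most $Te^{-n/8}\le1/2$. Until failure, the server's view has the same law in both instances. Conclude as in Theorem 1. ∎

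*Remark 3:* For equal clients, calibrating $\sigma$ by the proof of [1, Theorem 5] at the mean participation count $K=rT/n$ gives $\sigma^2=26K\tau G^2/(N^2\rho)$. The error above is then at least
$$\min\{G^2/(2\lambda^2),\ 5Ku^2/\rho\}.$$
On the same instances, Algorithm 1 has error $O\big((u^2/\rho)(1/K+d/r)\big)$. If $d\le r/K$ and $K\le N^2\rho$, the ratio is at least of order $K^2$. The values $n=100$ and $r=10$ used in [1] satisfy the hypotheses of Theorem 5 for all $T\le10^5$.

*Remark 4:* Theorem 5 does not contradict results that assume sampling independent of the updates. It shows that uniform participation cannot replace that assumption, and that a check of the responder sets alone cannot detect its failure.

## VIII. Conclusion

When arrival order may depend on content, equation (1) determines the error floor of private strongly convex FL, under the conditions of Corollaries 1 and 2. Resending late messages with growing noise attains it. Discarding them, as DPNFL does, can lose a factor quadratic in the mean participation count.

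Several questions remain open. Our algorithm assumes exact local minimization, and its server uses a net of size exponential in $d$. We have not determined errors below the influence of one record, the optimal variance and heterogeneity terms for unequal clients, the rate when Assumption 3 fails, or the optimal non-convex rate.
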